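# Error Prediction and Model Selection via Signed Expander Graphs with Arbitrary Expansion Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the lasso and the Dantzig selector in the model $y=X\beta^\star+z$, where the design is supported on an $(s,\varepsilon)$-unbalanced expander of left degree $d$. De Castro proved oracle inequalities for the adjacency matrix when $\varepsilon\le 1/8$. For that matrix, sparse targets need not be identifiable once $\varepsilon\ge1/2$.

We show that this barrier disappears when the edges carry signs. For *every* $\varepsilon<1$ with $(1-\varepsilon)d>4\sqrt{d\log(3p)}$, almost all signings give oracle inequalities valid for all targets. The remainder $\sigma^2n\log n$ is replaced by the minimax rate $\sigma^2s\log(ep/s)$, with asymptotic constant $2/(1-\varepsilon)$ for the lasso. The order $\sqrt{d\log p}$ of the required expansion is optimal.

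The signs can be computed deterministically, at the price of a logarithmic factor in the number of observations. A more general theorem covers random subgraphs and dense Bernoulli matrices, under an expansion hypothesis that is necessary up to a logarithmic factor.

## 1 Introduction

In high-dimensional regression, a bipartite graph records which predictors enter which observation. The known guarantees for expander designs ask that this graph be nearly *lossless*: most edges leaving a small set of predictors must reach distinct observations. We determine how much expansion is needed when the graph is given but the signs of the entries are free.

### 1.1 The Design Matrix

Our starting point is Theorem 3 of de Castro [dC10]. For the adjacency matrix of an $(s,1/8)$-expander, it bounds the squared prediction error of the lasso on $s$-sparse targets by a multiple of $\sigma^2n\log n$. The journal version [dC14] obtains $96^2\sigma^2s\log p$ for $(2s,1/12)$-expanders.

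Without noise, the widest range we know of is $\varepsilon<1/3$. It comes from linear programming decoding [FMS+07, Vid13], transferred to basis pursuit in [DSV12]. The adjacency matrix cannot reach $\varepsilon=1/2$, where two columns may coincide. The closest work beyond that point is by Khajehnejad *et al.* [KDXH11], who perturb the entries of weak expanders to recover *nonnegative* signals.

**Signed Adjacency Matrix of a Bipartite Graph**

Let $G$ be a simple bipartite graph with left vertices $[p]$, $p\geq 2$, right vertices $[n]$ and left degree $d$. A *weighting* of $G$ is a matrix $\Phi\in[-1,1]^{n\times p}$ that vanishes off the edges. It is a *signing* if it equals $\pm1$ on the edges. The design is
$$X=\Phi/\sqrt d .$$
The normalization $1/d$ of [dC10] only rescales $\beta^\star$ and the tuning parameter.

**Uncertainty Principle**

Let $1\le s\le p$, $\kappa>0$ and $0\le\rho<1$. A matrix whose columns have norm at most one satisfies $UP(s,\kappa,\rho)$ if
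$$\forall\gamma\in\mathbb R^p,\ \forall S\subset[p]\text{ with }|S|\le s,\qquad \|\gamma_S\|_1\le\sqrt{|S|/\kappa}\,\|X\gamma\|_2+\rho\|\gamma_{S^c}\|_1 .\tag{1}$$
This is a form of the universal distortion property of [dC13]. Our main contribution is to prove (1) when small sets expand by a factor of order $\sqrt{d\log p}$ only, and to show that this order is sharp. The results above need a factor larger than $2d/3$.

### 1.2 Error Prediction and Model Selection

We observe $y=X\beta^\star+z$, where $z$ is centered Gaussian with covariance $\Sigma\preceq\sigma^2\mathrm{Id}$, independent of the design. For $t>0$, put
$$\Lambda=\sigma\sqrt{2\log(ep/s)},\qquad R=\sigma\big(2\sqrt s+\sqrt{2t}\big).$$

**The Lasso**

Let
$$\beta^l\in\arg\min_\beta\big\{\|y-X\beta\|_2^2+2\lambda\|\beta\|_1\big\}.$$
Take any $(s,\varepsilon)$-expander, set $\alpha=2\sqrt{\log(3p)/d}$, and assume only that $\varepsilon<1-2\alpha$. All but a fraction $1/p$ of its signings have the following property. For an explicit $\lambda$ and every $s$-sparse target, with probability at least $1-e^{-t}$,
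$$\|X\beta^l-X\beta^\star\|_2\le\frac{\sqrt{1-\varepsilon}}{1-\varepsilon-2\alpha}\,\sigma\sqrt{2s\log(ep/s)}+R.\tag{2}$$
Theorem 3 gives the full oracle inequality, for arbitrary targets and with the selection term. For fixed $\varepsilon<1$, a degree of order $\log p$ suffices, which is compatible with $n$ of order $s\log p$.

The unsigned matrix benefits too. It satisfies (2) with another constant under the hypothesis of [dC10] (for $s\ge2$), and throughout the range $\varepsilon<1/3$ if large enough sets expand. Under the hypothesis of [dC14], the leading term is less than $2.04\,\sigma\sqrt{s\log(ep/s)}$, compared with $96\,\sigma\sqrt{s\log p}$ there.

The factor $\log(ep/s)$ appears for the lasso in [BLT18, Bel19], and the constant $2$ for Gaussian designs in [SC16]. Our passage from (1) to the oracle inequality adapts arguments of [KLT11, DHL17].

**The Dantzig Selector**

The estimator of Candès and Tao [CT07] is
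$$\beta^d\in\arg\min\big\{\|\beta\|_1:\ \|X^T(y-X\beta)\|_\infty\le\lambda\big\}.$$
It attains the same rates on the same designs, with larger constants.

### 1.3 Organization of the paper

Section 2 proves the uncertainty principles and Section 3 controls the noise. Sections 4 and 5 treat the two estimators. Section 6 contains the converse results.

## 2 Uncertainty Principle

Write $N(I)$ for the neighborhood of a set $I$ of left vertices, and $\deg_I(j)$ for the number of neighbors of $j$ in $I$.

**Definition 1** — *Let $\ell\ge1$ be an integer. The graph $G$ is an $(s,\varepsilon,\ell)$-expander if every $I\subset[p]$ with $|I|\le s$ satisfies*
$$\sum_j\min(\deg_I(j),\ell)\ge(1-\varepsilon)d|I| .$$
*For $\ell=1$ the left side is $|N(I)|$, and we recover the usual $(s,\varepsilon)$-expanders.*

We often use *summation by parts* in the following form. If $w_1\ge w_2\ge\dots\ge0$ and every partial sum of $(x_i)$ is at most the corresponding partial sum of $(x_i')$, then $\sum w_ix_i\le\sum w_ix'_i$.

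### 2.1 Signed Expanders

As in [BGI+08], we sort the coordinates and assign each observation to its largest neighbor. That argument counts every collision as a loss, whereas we keep track of its sign.

A *configuration* of length $m$ consists of an ordered set $I$ of $m$ left vertices, signs $(\theta_i)_{i\in I}$, and an initial segment $I'$ of $I$ with $|I'|\le s$. The *leader* $o(j)$ of $j\in N(I)$ is its first neighbor in $I$. The *cancellation* of the configuration is
$$Y=-\sum_{j\in N(I')}\ \sum_{i\in I\setminus\{o(j)\}}\theta_{o(j)}\Phi_{j,o(j)}\,\theta_i\Phi_{ji}.$$

**Lemma 1 (Cancellation)** — *Let $\Phi$ be a signing of an $(s,\varepsilon)$-expander. Let $0\le a\le b$ with $a+b<1-\varepsilon$. Suppose that every configuration of every length $m$ satisfies*
$$Y\le d\big(a\min(m,s)+b(m-s)_+\big).\tag{3}$$
*Then $X$ satisfies $UP(s,\kappa,\rho)$ with*
$$\kappa=\frac{(1-\varepsilon-a)^2}{1-\varepsilon},\qquad\rho=\frac b{1-\varepsilon-a}.\tag{4}$$

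*Proof* — Write $\gamma_i=\theta_iw_i$ and relabel so that $w_1\ge\dots\ge w_p\ge0$. Let $I'=\{i\le s:w_i>1/2\}$. For $j\in N(I')$ put $u_j=\theta_{o(j)}\Phi_{j,o(j)}$. Since $x^2/2\ge u_jx-1/2$,
$$\frac d2\|X\gamma\|_2^2\ge\sum_{j\in N(I')}\Big(w_{o(j)}-\frac12\Big)-\sum_iw_iY_i,\qquad Y_i=-\sum_{j\in N(I'),\,o(j)\ne i}u_j\theta_i\Phi_{ji}.$$

For $m\le|I'|$, the first $m$ vertices lead $|N([m])|\ge(1-\varepsilon)dm$ right vertices. By summation by parts, the first sum is at least
$$(1-\varepsilon)d\sum_{i\in I'}\Big(w_i-\frac12\Big)\ge(1-\varepsilon)d\Big(\|\gamma_S\|_1-\frac{|S|}2\Big).$$

Next, $Y_1+\dots+Y_m$ is the cancellation of $([m],\theta,I'\cap[m])$. So (3) and summation by parts give
$$\sum_iw_iY_i\le d\Big(a\sum_{i\le s}w_i+b\sum_{i>s}w_i\Big)\le d\big(a\|\gamma_S\|_1+b\|\gamma_{S^c}\|_1\big),$$
where the last step uses $a\le b$. Therefore
$$(1-\varepsilon-a)\|\gamma_S\|_1-b\|\gamma_{S^c}\|_1\le\tfrac12\|X\gamma\|_2^2+\tfrac12(1-\varepsilon)|S| .$$
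Apply this to $x\gamma$, divide by $x$, and optimize over $x>0$. The right side becomes $\sqrt{(1-\varepsilon)|S|}\,\|X\gamma\|_2$. □

**Theorem 1 (Arbitrary Expansion Constant)** — *Let $G$ be an $(s,\varepsilon)$-expander with maximal right degree $D$, and let $0<\alpha<(1-\varepsilon)/2$. The following designs satisfy $UP(s,\kappa,\rho)$, with $\kappa,\rho$ given by (4) for $a=b=\alpha$.*

1. *All but a fraction $1/p$ of the signings of $G$, if $\alpha\ge2\sqrt{\log(3p)/d}$.*
2. *At least one signing of $G$, if $\alpha\ge2\sqrt{\log(9dD)/d}$.*
3. *A signing of the graph obtained by repeating each right vertex $r=\lceil4\alpha^{-2}\log p\rceil$ times. It is computable deterministically in time polynomial in $n$, $p$ and $1/\alpha$, and no condition on $d$ is needed.*

Part 2 applies to graphs of bounded degree. Its use of the local lemma over connected sets is borrowed from Bilu and Linial [BL06]. Part 3 places an inner code at each right vertex, in the manner of [Tan81, Ind08, GLR10].

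*Proof* — By Lemma 1, it suffices to show that $Y\le\alpha m$ times the left degree for all configurations.

Choose the signs uniformly at random and fix a configuration. Conditionally on the entries $\Phi_{j,o(j)}$, the variable $Y$ is a sum of at most $dm$ independent signs. Hoeffding's inequality gives
$$\mathbb P(Y>\alpha dm)\le e^{-\alpha^2dm/2}.\tag{5}$$

*Part 1.* There are at most $p^m2^m(m+1)\le(4p)^m$ configurations of length $m$. The failure probability is at most $\sum_{m\ge1}(4/(9p))^m\le1/p$.

*Part 2.* Put $Q=dD$, and join two left vertices when they share a neighbor. This auxiliary graph has degrees at most $Q-1$. The cancellation is additive over the connected components of $I$, so we need only consider connected sets.

For a connected set $I$ of size $m$, let $E_I$ be the event that some configuration on $I$ has $Y>\alpha dm$. The variable $Y$ is determined by $\theta$, by the set $I'$, and by the acyclic orientation that the order induces on the auxiliary graph restricted to $I$. An acyclic orientation is determined by its out-degrees, so there are at most $Q^m$ of them. By (5),
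$$\mathbb P(E_I)\le(4Q)^m(9Q)^{-2m}\le(6eQ)^{-m}.$$

The event $E_I$ is independent of the family of events $E_J$ with $J\cap I=\emptyset$. The Lovász local lemma [AS16] says that all these events can be avoided if there are $x_J\in(0,1)$ with $\mathbb P(E_I)\le x_I\prod_{J\cap I\ne\emptyset}(1-x_J)$ for all $I$.

Take $x_J=(4eQ)^{-|J|}$. A vertex $i$ lies in at most $(eQ)^k$ connected sets of size $k$, so $\sum_{J\ni i}x_J\le1/3$. The product is thus at least $(2/3)^m$, and the condition holds.

*Part 3.* For uniform $c_1,\dots,c_p\in\{\pm1\}^r$,
$$\mathbb E\sum_{i<k}\cosh(\alpha\langle c_i,c_k\rangle)\le\binom p2e^{\alpha^2r/2}<\tfrac12e^{\alpha^2r}.$$
Fixing the signs one at a time by conditional expectations yields vectors with $|\langle c_i,c_k\rangle|\le\alpha r$ for all $i\ne k$.

The repeated graph is an $(s,\varepsilon)$-expander of left degree $rd$. Give the $r$ copies of each edge at $i$ the signs $c_i$. The copies of a right vertex have the same leader, so $Y$ is a sum of at most $dm$ terms $\pm\langle c_{o(j)},c_i\rangle$. Hence $Y\le\alpha rdm$. □

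Lemma 1 also applies to the unsigned matrix. For $K>s$, the next statement is a noise-robust form of the range $s<\frac{1-3\varepsilon}{1-2\varepsilon}K$ of [FMS+07, Vid13]. The subsampling of collisions is as in [CCLO21].

**Proposition 1 (Adjacency Matrix)** — *Let $s\le K\le p$. Every signing of a $(K,\varepsilon)$-expander, including its adjacency matrix, satisfies (3) with $a=\varepsilon$ and*
$$b=\frac{\varepsilon K}{K-s}\ \text{ if }K>s,\qquad b=\frac{9\varepsilon}2\ \text{ if }K=s\ge2 .$$
*Thus Lemma 1 applies for $\varepsilon<2/13$ when $K=s$, for $\varepsilon<1/4$ when $K=2s$, and for any $\varepsilon<1/3$ when $K/s$ is large enough.*

*Proof* — Let $I_0$ consist of the first $\min(m,s)$ elements of $I$. For $J\subset I$, let $e(J)$ count the edges $(i,j)$ with $j\in N(I_0)$, $i\ne o(j)$ and $i,o(j)\in J$. Then $Y\le e(I)$, and $e(J)\le d|J|-|N(J)|\le\varepsilon d|J|$ whenever $|J|\le K$. This settles the case $m\le K$. Now let $m>K$ and $r=m-s$.

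If $K>s$, let $J$ be $I_0$ together with $K-s$ random other elements of $I$. Each counted edge survives with probability at least $(K-s)/r$. Hence $e(I)\le\varepsilon dKr/(K-s)$.

If $K=s$ and $r\ge\lfloor s/2\rfloor$, choose $\lceil s/2\rceil$ random elements of $I_0$ and $\lfloor s/2\rfloor$ of $I\setminus I_0$. Since $\lceil s/2\rceil\lfloor s/2\rfloor\ge2s^2/9$, a counted edge with $i\notin I_0$ survives with probability at least $2s/(9r)$. Hence $e(I)\le e(I_0)+\frac92\varepsilon dr$, which suffices.

If $K=s$ and $r<\lfloor s/2\rfloor$, then $m\le2(s-1)$. A uniform $s$-subset of $I$ gives $e(I)\le\varepsilon dm(m-1)/(s-1)\le\varepsilon d(s+3r)$. □

### 2.2 General Weights and Dense Graphs

**Theorem 2 (Random Weights)** — *Let $G$ be an $(s,\varepsilon,\ell)$-expander with $\varepsilon<1$. Give its edges i.i.d. weights in $[-1,1]$ with variance $v>0$. If $0<\rho\le1/3$ and*
$$v^2(1-\varepsilon)^2d\ge5\cdot10^4\,\rho^{-3}\,\ell\log(p/\rho),\tag{6}$$
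*then $X$ satisfies $UP\big(s,(1-\rho)^2v(1-\varepsilon),\rho\big)$ with probability at least $1-1/p$.*

The proof uses symmetrization and contraction, as in the small-ball method [KM15]. We need the following form of the contraction principle [MZ03, Lemma 5]. If $H$ is $L$-Lipschitz and the $\omega_j$ are independent uniform signs, then for bounded real functions $f,x_j$ on any set,
$$\mathbb E\sup_\gamma\Big\{f(\gamma)+\sum_j\omega_jH(x_j(\gamma))\Big\}\le\mathbb E\sup_\gamma\Big\{f(\gamma)+L\sum_j\omega_jx_j(\gamma)\Big\}.$$

*Proof* — Put $\delta=\rho/4$, $c=v(1-\varepsilon)$ and $M=2+\sqrt{\ell/\delta}\le2\sqrt{\ell/\delta}$. The function
$$H(x)=\max_{|u|\le2M}(ux-u^2/2)$$
is $2M$-Lipschitz and satisfies $0\le H(x)\le x^2/2$.

*Step 1: the mean.* Fix $\gamma=(\theta_iw_i)$ with $w_i=|\gamma_i|$, and a set $S$ of size $k\in[1,s]$. Order $S'=\{i\in S:(1-\delta)w_i>1/2\}$ by decreasing $w_i$. Let $F_j$ consist of the first $\min(\ell,\deg_{S'}(j))$ neighbors of $j$ in $S'$. With $\psi$ the projection onto $[-M,M]$, set
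$$V_j=\sum_{i\in F_j}\theta_i(\Phi_{ji}-\mathbb E\Phi_{ji}),\qquad u_j=\psi(V_j)-\mathbb E\psi(V_j).$$
Then $|u_j|\le2M$ and $\mathbb Eu_j^2\le v|F_j|$. By independence, $\mathbb Eu_j\Phi_{ji}=0$ for $i\notin F_j$.

For $i\in F_j$, write $V_j=V+\xi$, where $\xi$ is the $i$-th term, and let $\xi'$ be an independent copy of $\xi$. As $\psi$ is monotone and $|\xi|\le2$,
$$\mathbb Eu_j\theta_i\Phi_{ji}=\tfrac12\mathbb E\big[(\psi(V+\xi)-\psi(V+\xi'))(\xi-\xi')\big]\ge v\,\mathbb P(|V|\le M-2)\ge v(1-\delta),$$
by Chebyshev's inequality. Taking $u=u_j$ in the definition of $H$ gives
$$\mathbb EH((\Phi\gamma)_j)\ge v\sum_{i\in F_j}\big((1-\delta)w_i-\tfrac12\big).$$
By expansion, the first $m$ elements of $S'$ occur at least $(1-\varepsilon)dm$ times in the sets $F_j$. Summation by parts yields
$$\sum_j\mathbb EH((\Phi\gamma)_j)\ge cd\big((1-\delta)\|\gamma_S\|_1-k/2\big).\tag{7}$$

*Step 2: the deviation.* Put $\Delta=\delta cd$ and
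$$Z=\sup_{\|\gamma\|_1\le s/\delta}\Big\{\sum_j\big[\mathbb EH((\Phi\gamma)_j)-H((\Phi\gamma)_j)\big]-\Delta\|\gamma\|_1\Big\}\ge0 .$$
The rows of $\Phi$ are independent. Symmetrization followed by contraction gives
$$\mathbb EZ\le\mathbb E\sup_{\|\gamma\|_1\le s/\delta}\big\{4M\langle\omega,\Phi\gamma\rangle-\Delta\|\gamma\|_1\big\}=\frac s\delta\,\mathbb E\big(4M\|\Phi^T\omega\|_\infty-\Delta\big)_+ .$$
Each column has at most $d$ nonzero entries, so $\mathbb P(\|\Phi^T\omega\|_\infty>x\sqrt d)\le2pe^{-x^2/2}$ for all $x>0$.

Let $x=\Delta/(4M\sqrt d)$. By (6), $x^2\ge\delta^3c^2d/(64\ell)\ge6\log(p/\delta)$. Integrating the tail and using Markov's inequality,
$$\mathbb P(Z>\Delta/2)\le\frac{4sp\,e^{-x^2/2}}{\delta x^2}\le\frac1p .$$

*Step 3: rescaling.* Assume $Z\le\Delta/2$. We claim that for all $\gamma$ and $S$ as above,
$$\|\gamma_S\|_1\le\sqrt{k/c}\,\|X\gamma\|_2+3\delta\|\gamma\|_1 .\tag{8}$$
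Put $g=\|\gamma_S\|_1-2\delta\|\gamma\|_1$. If $g\le\delta\|\gamma\|_1$, the claim is immediate. Otherwise rescale $\gamma$ so that $g=k$, which ensures $\|\gamma\|_1\le s/\delta$. From (7) and $H(x)\le x^2/2$,
$$\|X\gamma\|_2^2\ge c(2g-k-\delta)\ge ck(1-\delta)^2 .$$
Thus $\sqrt{k/c}\,\|X\gamma\|_2\ge(1-\delta)g\ge g-\delta\|\gamma\|_1$, which is (8).

Finally, move $3\delta\|\gamma_S\|_1$ to the left side of (8), and use $1-3\delta\ge1-\rho$ and $3\delta/(1-3\delta)\le\rho$. □

Here are three instances.

- **Unsigned designs.** Keep each edge with probability $1/2$, so that $v=1/4$. If $(1-\varepsilon)^2d/\log p$ exceeds a universal constant, almost every spanning subgraph of an $(s,\varepsilon)$-expander has a $0/1$ adjacency matrix satisfying (1).
- **Dense designs.** The complete bipartite graph is an $(s,0,s)$-expander with $d=n$. Condition (6) becomes the classical requirement $n\gtrsim s\log p$ for Bernoulli matrices.
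- **Spectral expanders.** If $G$ is biregular with second singular value $\mu$, then $\sum_j\deg_I(j)^2\le\mu^2|I|+d^2|I|^2/n$. Since $\min(x,\ell)\ge x-x^2/(4\ell)$, we may take $\varepsilon=1/2$ and $\ell=\lceil(\mu^2/d+ds/n)/2\rceil$. The theorem applies once $(1/d+\mu^2/d^2+s/n)\log p$ is below a universal constant. This condition on the graph can be checked in polynomial time.

## 3 Bound on the Noise

The next lemma combines Šidák's inequality with Gaussian concentration, a pairing familiar from discrepancy theory [Rot17]. Šidák's inequality [Šid67] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**Lemma 2 (Bound on the Noise)** — *Let the columns $X_i$ have norm at most one, and fix $S$ with $|S|\le s$. With probability at least $1-e^{-t}$,*
$$\forall\gamma\in\mathbb R^p,\qquad\langle z,X\gamma\rangle\le\Lambda\|\gamma_{S^c}\|_1+R\|X\gamma\|_2 .\tag{9}$$

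*Proof* — Write $z=\Sigma^{1/2}g$ with $g$ standard Gaussian, and put $x_i=\Sigma^{1/2}X_i$, so that $\|x_i\|_2\le\sigma$. Let $V$ be the orthogonal complement of $\{x_i:i\in S\}$, let $g_V$ be the projection of $g$ onto $V$, and let
$$\mathcal C=\{u\in V:\ |\langle x_i,u\rangle|\le\Lambda\text{ for all }i\}.$$
Šidák's inequality gives $\mathbb P(g_V\in\mathcal C)\ge(1-s/(ep))^p\ge e^{-s/2}$.

The variable $f=\operatorname{dist}(g_V,\mathcal C)$ is a $1$-Lipschitz function of $g$, so $\mathbb P(f=0)\le e^{-(\mathbb Ef)^2/2}$. Hence $\mathbb Ef\le\sqrt s$. Also $\mathbb E\|g-g_V\|_2\le\sqrt s$, and so $\mathbb E\operatorname{dist}(g,\mathcal C)\le2\sqrt s$.

By concentration again, with probability at least $1-e^{-t}$ we can write $g=u+u'$ with $u\in\mathcal C$ and $\|u'\|_2\le R/\sigma$. Then $\langle z,X\gamma\rangle=\sum_{i\notin S}\gamma_i\langle x_i,u\rangle+\langle u',\Sigma^{1/2}X\gamma\rangle$, which gives (9). □

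The model of [dC10] allows arbitrary correlations between $\mathcal N(0,\sigma^2)$ coordinates. In that model $\|z\|_\infty\le2\sigma\sqrt{\log n}$ with probability at least $1-1/n$. Splitting $z$ between $N(S)$ and its complement gives (9) with $\Lambda=2\sigma\sqrt{d\log n}$ and $R=\Lambda\sqrt s$. Theorem 3 uses only (9), so it then has a remainder of order $\sigma^2sd\log n$. Since $(1-\varepsilon)sd\le n$, this contains the bound of [dC10] up to numerical constants.

## 4 Oracle Inequalities for the Lasso

**Theorem 3** — *Let $X$ be a design from Theorem 1, Theorem 2 or Proposition 1, or any design satisfying $UP(s,\kappa,\rho)$. Let $\beta^\star\in\mathbb R^p$, $|S|\le s$ and $\lambda\ge\Lambda/(1-\rho)$. Put*
$$\tau=(1-\rho)\lambda-\Lambda,\qquad W=\lambda\sqrt{s/\kappa}+R .$$
*With probability at least $1-e^{-t}$, for all $\beta\in\mathbb R^p$,*
$$\|X\beta^l-X\beta^\star\|_2^2+2\tau\|\beta^l_{S^c}-\beta_{S^c}\|_1\le\|X\beta-X\beta^\star\|_2^2+4\lambda\|\beta_{S^c}\|_1+W^2 .$$

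The choice $\beta=\beta^\star$, with $S$ indexing its $s$ largest coefficients, gives an inequality of the form considered in [dC10].

*Proof* — Work on the event (9) and put $\gamma=\beta^l-\beta$. The optimality conditions of the lasso give
$$\langle X(\beta^l-\beta^\star),X\gamma\rangle\le\langle z,X\gamma\rangle+\lambda\big(\|\beta\|_1-\|\beta^l\|_1\big).$$
By the triangle inequality, $\|\beta\|_1-\|\beta^l\|_1\le\|\gamma_S\|_1-\|\gamma_{S^c}\|_1+2\|\beta_{S^c}\|_1$. Apply (9) and (1) on the right and polarize on the left. We obtain
$$\|X(\beta^l-\beta^\star)\|_2^2+\|X\gamma\|_2^2+2\tau\|\gamma_{S^c}\|_1\le\|X(\beta-\beta^\star)\|_2^2+4\lambda\|\beta_{S^c}\|_1+2W\|X\gamma\|_2 .$$
The result follows from $2Wx-x^2\le W^2$. □

**Proposition 2 (Sparse Lasso)** — *If moreover $\beta^\star$ is supported on $S$, then with probability at least $1-e^{-t}$,*
$$\|X\beta^l-X\beta^\star\|_2\le W,\qquad\|\beta^l_{S^c}\|_1\le\frac{W^2}{2\tau},\qquad\|\beta^l-\beta^\star\|_1\le W\sqrt{\frac s\kappa}+\frac{W^2}\tau,$$
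*where the last two bounds require $\tau>0$.*

*Proof* — Take $\beta=\beta^\star$ in Theorem 3, and use (1) for the last bound. □

With the constants (4) and $\lambda=\Lambda/(1-\rho)$, we have
$$W=\frac{\sqrt{1-\varepsilon}}{1-\varepsilon-a-b}\,\Lambda\sqrt s+R,$$
which proves (2). Since $\lambda$ does not depend on $t$, we may integrate the tail. For the designs of Theorem 1, as $p/s\to\infty$ and $\alpha/(1-\varepsilon)\to0$, this gives
$$\sup_{\beta^\star\ s\text{-sparse}}\mathbb E\|X\beta^l-X\beta^\star\|_2^2\le\frac{2+o(1)}{1-\varepsilon}\,\sigma^2s\log\frac ps .\tag{10}$$

## 5 Prediction and Selection via the Dantzig Selector

For $\lambda$ of order $\Lambda$, the target need not be feasible. The lasso solution always is, and we compare the two estimators in the spirit of [BRT09].

**Theorem 4** — *Let $X$ satisfy $UP(s,\kappa,\rho)$. Let $\beta^\star\in\mathbb R^p$, $|S|\le s$ and $\lambda=2\Lambda/(1-\rho)$. With probability at least $1-(s/(ep))^s$, both $\hat\beta=\beta^l$ and $\hat\beta=\beta^d$ satisfy*
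$$\|X\hat\beta-X\beta^\star\|_2^2+\Lambda\|\hat\beta-\beta^\star\|_1\le C_\rho\Big(\frac{\sigma^2s\log(ep/s)}\kappa+\Lambda\|\beta^\star_{S^c}\|_1\Big),$$
*where $C_\rho$ depends only on $\rho$.*

*Proof* — Take $t=s\log(ep/s)$, so that $R\le3\Lambda\sqrt s$. Testing (1) on a basis vector shows that $\kappa\le1$. The bound for the lasso then follows from Theorem 3 with $\beta=\beta^\star$ and $\tau=\Lambda$, together with (1).

Put $\eta=\beta^d-\beta^l$ and $E=\|\beta^l_{S^c}\|_1$. Both estimators are feasible, so
$$\|X\eta\|_2^2\le\|X^TX\eta\|_\infty\|\eta\|_1\le2\lambda\|\eta\|_1.$$
From $\|\beta^d\|_1\le\|\beta^l\|_1$ we get $\|\eta_{S^c}\|_1-\|\eta_S\|_1\le2E$. Hence, by (1),
$$(1-\rho)\|\eta\|_1=2\big(\|\eta_S\|_1-\rho\|\eta_{S^c}\|_1\big)+(1+\rho)\big(\|\eta_{S^c}\|_1-\|\eta_S\|_1\big)\le2\sqrt{2\lambda s\|\eta\|_1/\kappa}+4E .$$
It follows that
$$\|\eta\|_1\le\frac{8\lambda s}{\kappa(1-\rho)^2}+\frac{8E}{1-\rho}.$$
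Since $E\le\|\beta^l-\beta^\star\|_1+\|\beta^\star_{S^c}\|_1$, the triangle inequality transfers the bound from $\beta^l$ to $\beta^d$. □

## 6 Optimality

### 6.1 The Square-Root Threshold

Call a design *defective* if there are an $s$-sparse $\beta^0$ and a vector $\beta'$ with $X\beta'=X\beta^0$ and $\|\beta'\|_1<\|\beta^0\|_1$.

On such a design, take $\beta^\star=T\beta^0$. Then $T\beta'+X^+z$ is a least squares solution, where $X^+$ is the pseudo-inverse. For any $\lambda>0$, both estimators have $\ell_1$-norm at most that of this vector. Their $\ell_1$-errors therefore tend to infinity with $T$, and the conclusion of Theorem 4 fails for every tuning.

**Theorem 5 (Threshold)** — *There is a universal $c>0$ such that, for all large $d$ and $d^{10}\le p\le2^{d/2}$, each of the following holds for some $(s,\varepsilon)$-expander with $p$ left vertices, left degree $d$, $s=128d^2$ and $n\le129d^3$.*

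1. *$(1-\varepsilon)d\ge c\sqrt{d\log p}$, and at least $99\%$ of the signings are defective.*
2. *$(1-\varepsilon)d\ge c\sqrt d$, and every signing is defective.*

Thus part 1 of Theorem 1 is sharp up to a constant. For the best signing of a graph, a gap of $\sqrt{\log p}$ remains.

*Proof* — Let $1\le L\le d$ be an integer, $q=128Ld$ and $P=[d]\times[q]$, so that $|P|=dq=sL$. The right vertices are $P$ and $d-L$ extra vertices. There are two kinds of left vertices:

- each of $s$ *head* vertices is joined to all extra vertices and to its own block in a partition of $P$ into blocks of size $L$;
- each of $p'=p-s$ *tail* vertices independently picks one uniform neighbor in each set $\{i\}\times[q]$.

*Expansion.* Expose the edges of $k\le q/16$ tail vertices one at a time. Each repeats an earlier endpoint with probability at most $1/16$. So at least $kd/2$ repeats occur with probability at most $2^{kd}16^{-kd/2}=2^{-kd}$.

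Since $p\le2^{d/2}$, with probability $1-o(1)$ every set of $k\le s$ tail vertices has at least $\min(kd/2,dq/32)\ge Lk/32$ neighbors. Any $k$ head vertices have at least $Lk$ neighbors. The graph is then an $(s,\varepsilon)$-expander with $(1-\varepsilon)d=L/33$.

*The head vector.* A subspace of $\mathbb R^s$ of codimension at most $s/2$ contains a vector $\beta^0$ with $\|\beta^0\|_\infty\le1$ and $\|\beta^0\|_1\ge s/2$. Indeed, any extreme point of its intersection with the cube will do.

We take such a $\beta^0$ on the head, with $\Phi\beta^0$ vanishing on the extra vertices. The restriction $h$ of $\Phi\beta^0$ to $P$ satisfies $\|h\|_\infty\le1$. Let $\Psi$ be the $P\times p'$ block of tail columns. It remains to solve $\Psi\beta'=h$ with $\|\beta'\|_1<s/2$.

*Part 1.* We show that the symmetric convex hull of the tail columns contains a cube, by an argument in the style of [LPRT05]. Let the signs be random, and let $r=\lfloor(\log p)/10\rfloor$. Fix $u\in\mathbb R^P$ with $\|u\|_1=1$.

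The mass of $u$ on the support of a tail column lies in $[0,1]$ and has mean $1/q$. It is therefore at least $1/(2q)$ with probability at least $1/(2q)$. Split this support into $r$ groups of size at most $2d/r$. By the Paley–Zygmund inequality and symmetry, the signed sum of $u$ over a group is at least half its $\ell_2$-norm with probability at least $3/32$. With $w=\sqrt{r/(2d)}/(8q)$, we get
$$\mathbb P(\langle\Psi_i,u\rangle\ge2w)\ge\frac{(3/32)^r}{2q}\ge\frac{p^{-1/4}}{2q}.$$

The unit sphere of $\ell_1(P)$ has a $w$-net of size at most $(3/w)^{dq}=e^{O(d^3\log d)}$, whereas $p'p^{-1/4}/(2q)\ge d^5$ for large $d$. The tail columns are independent and have entries bounded by one. Hence, with probability $1-o(1)$,
$$\|\Psi^Tu\|_\infty\ge w\|u\|_1\quad\text{for all }u .$$
By duality, $\Psi\beta'=h$ has a solution with $\|\beta'\|_1\le1/w=8sL\sqrt{2/(rd)}$. This is less than $s/2$ for $L=\lfloor\sqrt{rd}/23\rfloor$. Fubini's theorem provides the required graph.

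*Part 2.* Let $D_j$ and $D_{jj'}$ be the degrees and codegrees of the vertices of $P$ in the tail. For every signing,
$$\Big\|\Psi\Psi^T-\frac{p'}q\mathrm{Id}\Big\|_F^2\le\sum_j\Big(D_j-\frac{p'}q\Big)^2+\sum_{j\ne j'}D_{jj'}^2 .$$
Since $p'\ge q^2$, the right side has mean at most $dp'+d^2p'+d^2p'^2/q^2\le3d^2p'^2/q^2$. Fix an expanding graph for which it is at most $9d^2p'^2/q^2$. Then, for every signing, at most $36d^2$ eigenvalues of $\Psi\Psi^T$ lie below $p'/(2q)$.

As $d+36d^2\le s/2$, we can also require $h$ to be orthogonal to the corresponding eigenvectors. The least-norm solution of $\Psi\beta'=h$ then satisfies
$$\|\beta'\|_1\le\sqrt{p'}\,\|\beta'\|_2\le\sqrt{2q}\,\|h\|_2\le q\sqrt{2d}=sL\sqrt{2/d}.$$
This is less than $s/2$ for $L=\lfloor\sqrt d/3\rfloor$. □

### 6.2 Expansion is Necessary

**Proposition 3** — *If some weighting of $G$ satisfies $UP(s,\kappa,\rho)$, then $G$ is an $(s,1-\kappa/4,\lceil\kappa d\rceil)$-expander.*

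For fixed constants, Definition 1 is thus necessary with $\ell$ of order $d$. By Theorem 2, it is sufficient with $\ell$ of order $d/\log p$.

*Proof* — Let $|I|=k\le s$, $\ell=\lceil\kappa d\rceil$ and $J=\{j:\deg_I(j)>\ell\}$. If $|J|\ge k/4$, the required inequality is clear.

Otherwise, let $\Pi$ be the orthogonal projection onto the vectors $\gamma\in\mathbb R^I$ with $(X\gamma)_J=0$, and let $g\sim\mathcal N(0,\Pi)$. Since $\operatorname{tr}\Pi\ge3k/4$,
$$\mathbb E\|g\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge k/2.$$
By (1),
$$\frac1d\sum_{j\notin J}\deg_I(j)\ge\mathbb E\|Xg\|_2^2\ge\frac\kappa k\,\mathbb E\|g\|_1^2\ge\frac{\kappa k}4 .\qquad\square$$

### 6.3 The Rate and the Constant

The next bound uses the standard prior with one spike per block, as in [SC16].

**Proposition 4 (Minimax Bound)** — *Let $X$ satisfy $UP(2s,\kappa,\rho)$, and let $\Sigma=\sigma^2\mathrm{Id}$ and $m=\lfloor p/s\rfloor$. For $0<x<\sqrt{2\log m}$ and every estimator $\hat\mu$,*
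$$\sup_{\beta^\star\ s\text{-sparse}}\mathbb E\|\hat\mu-X\beta^\star\|_2^2\ge\kappa\big(1-2e^{-x^2/2}\big)\,\sigma^2s\big(\sqrt{2\log m}-x\big)^2 .$$

*Proof* — Put $\nu=\sqrt{2\log m}-x$. In each of $s$ disjoint blocks of size $m$, give one independent uniform coordinate the value $\sigma\nu$.

Reveal all blocks but one. Let $\mathcal L_i$ be the likelihood ratio of a spike at $i$ against no spike in that block, and let $B=e^{\nu^2/2+\nu x}=me^{-x^2/2}$. As the columns have norm at most one, $\mathbb P_i(\mathcal L_i>B)\le e^{-x^2/2}$. Any guess of the spike therefore succeeds with probability at most
$$\frac1m\mathbb E_0\max_i\mathcal L_i\le\frac Bm+\max_i\mathbb P_i(\mathcal L_i>B)\le2e^{-x^2/2}.$$

Let $\beta'$ be a draw from the posterior, and let $k$ be the number of blocks where it differs from $\beta^\star$. Then $\mathbb Ek\ge s(1-2e^{-x^2/2})$. The Bayes risk equals $\frac12\mathbb E\|X(\beta^\star-\beta')\|_2^2$, which is at least $\kappa\sigma^2\nu^2\,\mathbb Ek$ by (1). □

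For expansion of order $2s$, the bound (10) is therefore within a factor $(1-\varepsilon)^{-2}(1+o(1))$ of the minimax risk of the same design. When $\varepsilon\to0$ and $p/s\to\infty$, the lasso is asymptotically minimax, constant included. By Proposition 1, this also holds for unsigned adjacency matrices, such as the explicit ones of [GUV09].

Finally, the factor $1/(1-\varepsilon)$ in (10) is attained for our tuning, through the large signal bias described in [Bel18]. Suppose that $G$ contains a head as in Theorem 5, with $L=(1-\varepsilon)d$ and $s>d$. Choose $\beta^0$ on the head with $\Phi\beta^0$ vanishing on the extra vertices, $\|\beta^0\|_\infty\le1$ and $\|\beta^0\|_1\ge s-d$. Then $\|X\beta^0\|_2^2\le(1-\varepsilon)\|\beta^0\|_1$.

Take $\beta^\star=T\beta^0$ and any $\lambda>\Lambda/(1-\rho)$. On the event (9), Proposition 2 shows that for large $T$ the lasso has the signs of $\beta^0$ on its support. The optimality conditions give $\langle X\beta^0,y-X\beta^l\rangle=\lambda\|\beta^0\|_1$, whence
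$$\|X\beta^l-X\beta^\star\|_2\ge\lambda\sqrt{\frac{s-d}{1-\varepsilon}}-\frac{|\langle z,X\beta^0\rangle|}{\|X\beta^0\|_2}.$$
The last term is of order $\sigma$, so this matches (10) when $d=o(s)$ and $\lambda=(1+o(1))\Lambda$.
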